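\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\leaves}{leaves}
\DeclareMathOperator{\loss}{loss}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}

\title{The Cost of Two Missing Edges in a Recognition Network Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a recognition network can model every posterior of a generative Bayesian network is decided by d-separation. We ask whether this criterion can be refined to say how much a network that fails it loses. We measure the worst-case Kullback--Leibler divergence from the posterior, relative to the logarithm of the alphabet size. A complete recognition network loses nothing, and after one edge is removed the loss is given by a minimum cut. We prove that after two edges are removed it is undecidable whether the loss equals a fixed integer. This holds for generative networks of bounded treewidth whose nodes have bounded dimension. We also prove undecidability for the recognition network obtained by reversing all edges of the generative network.
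\end{abstract}

\section{Introduction}

In amortised inference a generative Bayesian network $G$ is paired with a second network $G'$ on the same nodes. This recognition network has to model the posterior of the latent nodes given the observed ones. \citet{oah} determine when it can do so exactly for every distribution that factorises over $G$. One d-separation statement per node is necessary and sufficient. If $G'$ is the reversed graph $G^*$, it is even enough to inspect the parents and children of each node. They close by noting that edges are dropped in practice, and that the effect on inference is not well understood. The natural improvement of their results would be a quantitative criterion, which reads off from $G$ and $G'$ how much is lost in the worst case.

In this paper we find the point at which such a criterion becomes impossible. Let $\lambda(G,G')$ be the worst-case divergence from the posterior, counted in symbols of the underlying alphabet. If one edge is missing from a complete recognition network, then $\lambda$ can be computed by a maximum flow (Proposition~\ref{prop:one}). Our main result is that with two missing edges no algorithm decides whether $\lambda=12$ (Theorem~\ref{thm:two}). The generative networks involved have treewidth at most $9$. We then show that the exact value of $\lambda(G,G^*)$ is undecidable as well (Theorem~\ref{thm:mirror}).

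\citet{webb} construct recognition networks without loss. \citet{pr} show, under a cryptographic assumption, that the kernels of an accurate encoder may need large circuits. We allow arbitrary kernels, so our loss is caused by the graph alone. Maximising the divergence from a model is a theme of \citet{ay}. Here the maximum runs over a second Bayesian network.

Several problems about entropy are known to be undecidable. They include conditional independence implication \citep{li23,ky}, the independences implied by two Bayesian networks together \citep{li24}, and membership in the closed entropy cone \citep{yashfe}. Recent preprints add unconditional information inequalities \citep{uncond} and a feasibility problem in which only the right-hand side varies \citep{universal}. In these results the number of entropy terms or the numerical data grow with the instance. Similarly, the reduction of network coding to two sessions by \citet{katw} uses growing rates. In Theorem~\ref{thm:two} the objective is a sum of two mutual informations, the threshold is fixed, and the dimensions and treewidth are bounded.

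We take from \citet{ky} the encoding of a sofic group by points on the sides of a triangle. We take from \citet{yashfe} the use of Desargues' theorem for limits of entropies, and Lemma~\ref{lem:homotopy} recasts his argument. Two steps are new. We encode the word problem using only three points at a time and four fixed lines (Proposition~\ref{prop:word}). We then enforce all constraints of this encoding through two missing edges (Proposition~\ref{prop:network}), using a reversible computation in the spirit of \citet{bennett}.

\subsection{Example}

The following example shows how two missing edges interact. Let $G$ have the edges
\[
\alpha\to m\leftarrow\sigma,\qquad m\to\tau\to\beta,
\]
and let every node take values in $\mathbb{Z}/q$. Let $G'$ be the complete DAG with ordering $\beta,\alpha,\tau,\sigma,m$, minus the edges $\beta\to\alpha$ and $\tau\to\sigma$. By Lemma~\ref{lem:loss} below, the loss is
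\[
I(\alpha;\beta)+I(\sigma;\tau\mid\alpha,\beta).
\]
Either term can be made $\log q$ by copying a root along a path. Both paths use $m$, and the sum is at most $I(\alpha,\sigma;m)\le\log q$.

Now add the edge $\sigma\to\beta$ to $G$. This creates no new path from $\alpha$ to $\beta$ or from $\sigma$ to $\tau$. Nevertheless, uniform roots together with $m=\tau=\alpha+\sigma$ and $\beta=\tau-\sigma$ give a loss of $2\log q$. So whether the costs of two edges add up can depend on an algebraic cancellation. We will make it depend on the relations of a group.

\section{Notation}

\subsection{Graph theory}

For a DAG $G=(N,E)$ we write $\pa_G(s)$ and $\ch_G(s)$ for the parents and children of $s$, and $G^*$ for the reversed graph. The childless nodes form the set $\leaves(G)$ and are observed. All other nodes are \emph{latent}. A \emph{recognition network} for $G$ is a DAG $G'$ on $N$ in which the nodes of $\leaves(G)$ have no parents. We fix a topological ordering of $G'$ that starts with $\leaves(G)$, and write $\pr(s)$ for the set of nodes before $s$. The network is \emph{complete} if $\pa_{G'}(s)=\pr(s)$ for all latent $s$. By the treewidth of $G$ we mean that of its moral graph.

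\subsection{Probability on graphs}

Every node $s$ has a positive integer \emph{dimension} $d_s$, and $d(A)=\sum_{s\in A}d_s$. For an alphabet size $q\ge2$, the variable at $s$ has $q^{d_s}$ states. We identify nodes with their variables. The set of distributions that factorise over $G$ is denoted $\cP^G_q$. Entropy, mutual information and Kullback--Leibler divergence are denoted $H$, $I$ and $D$.

A function $h$ on the subsets of a finite set is \emph{almost entropic} if it is a limit of functions $A\mapsto H(X_A)$, with each $X$ a finitely valued random vector. These functions are monotone and submodular, and they form a closed convex cone \citep{yeung}. We call $h(A)$ the \emph{rank} of $A$, use commas for unions, and put
\begin{gather*}
h(A\mid C)=h(A,C)-h(C),\qquad h(A;B\mid C)=h(A\mid C)-h(A\mid B,C),\\
\cl(A)=\{v:h(v\mid A)=0\}.
\end{gather*}
Two elements are \emph{equivalent} if each lies in the closure of the other. Submodularity gives
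\begin{equation}\label{eq:meet}
Z\subset\cl(A)\cap\cl(B)\quad\Longrightarrow\quad h(Z)\le h(A)+h(B)-h(A,B).
\end{equation}
An \emph{extension} of $h$ is an almost entropic function on a larger finite set that restricts to $h$.

\section{Problem statement}

Write $O=\leaves(G)$. For $P\in\cP^G_q$ let
\[
\loss(P)=\min_K\ \sum_{x_O}P(x_O)\,D\big(P(\cdot\mid x_O)\,\big\|\,K(\cdot\mid x_O)\big),
\]
where $K$ runs over the kernels from $O$ to $N\setminus O$ that factorise over $G'$. This direction of the divergence is the one minimised in the sleep phase of a Helmholtz machine \citep{hinton}. We define
\[
\lambda(G,G')=\sup_{q\ge2}\ \max_{P\in\cP^G_q}\frac{\loss(P)}{\log q}.
\]
Goal I of \citet{oah} asks for a network with $\lambda(G,G')=0$. We study its quantitative version.

\medskip
\noindent\textbf{Goal.} Given $G$, $G'$, the dimensions and an integer $k$, decide whether $\lambda(G,G')=k$.
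\medskip

Our hard instances have a single leaf. In that case $\loss(P)=\min\{D(P\|Q):Q\in\cP_q^{G'}\}$. The results therefore also apply to the quantitative version of their Goal II, the inclusion $\cP_q^{G'}\supset\cP_q^G$.

\section{Preliminaries}

\begin{lemma}\label{lem:loss}
We have $\loss(P)=\sum_{s\notin O}I(s;\pr(s)\mid\pa_{G'}(s))$.
\end{lemma}
\begin{proof}
By Gibbs' inequality the best kernel at $s$ is the conditional distribution under $P$. Hence the loss is $\sum_{s\notin O}H(s\mid\pa_{G'}(s))-H(N\setminus O\mid O)$. Expand the last term by the chain rule.
\end{proof}

\begin{lemma}\label{lem:limit}
There is an almost entropic $h$ on $N$ such that $h(s)\le d_s$ for all $s$, $h(A;B\mid C)=0$ whenever $C$ d-separates $A$ and $B$ in $G$, and
\[
\lambda(G,G')=\sum_{s\notin O}h(s;\pr(s)\mid\pa_{G'}(s)).
\]
\end{lemma}
\begin{proof}
Take distributions that approach the supremum. The corresponding functions $H/\log q$ are bounded and lie in the cone. Any limit point has these properties.
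\end{proof}

\begin{lemma}\label{lem:tools}
Let $h$ be almost entropic on a set $V$.
\begin{itemize}
\item[(i)] For $C\subset V$, the function $h(\cdot\mid C)$ is almost entropic.
\item[(ii)] For disjoint $B,C\subset V$ there is an extension by a copy $C'$ of $C$, such that $h$ on $B\cup C'$ is a copy of $h$ on $B\cup C$ and $h(C';V\mid B)=0$.
\item[(iii)] For $A,B,Z\subset V$ there is an extension by an element $r\in\cl(A,B)$, such that $h(S\mid r)=h(S\mid Z)$ for $S=A$, $S=B$ and $S=A\cup B$.
\end{itemize}
\end{lemma}
Part (i) follows from convexity. Part (ii) is the copy lemma of Zhang and Yeung; see \citet[Lemma 16]{yashfe}. Part (iii) comes from the Ahlswede--K\"orner lemma \citep[Lemma 5]{mmrv} and is stated in this form by \citet[Proposition 3.6]{bbfp}.

\begin{lemma}\label{lem:group}
There is a finitely presented group $\Gamma$, with generators $\gamma_1,\dots,\gamma_\nu$, whose word problem is undecidable and which has the following property. For every word $w\ne1$ in $\Gamma$ and every $\varepsilon>0$, one can assign permutations of a finite set to the generators so that each relator moves at most a fraction $\varepsilon$ of the points and $w$ moves at least a fraction $1-\varepsilon$.
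\end{lemma}
Indeed, \citet{kharlampovich} constructs a finitely presented solvable group with undecidable word problem, and solvable groups are sofic. See also \citet[Theorem 2.12]{ky}.

\section{Results}

\subsection{The loss in terms of minimum cuts}

We first record that one missing edge is easy. The statement is an entropy version of the trek separation theorem of \citet{std}. We claim no novelty for it, and use it only to show that the number two in Theorem~\ref{thm:two} is best possible.

\begin{proposition}\label{prop:one}
If only one latent node $s$ has $\pa_{G'}(s)\ne\pr(s)$, then $\lambda(G,G')$ is an integer that can be computed in polynomial time.
\end{proposition}
\begin{proof}
Put $C=\pa_{G'}(s)$, $A_1=C\cup\{s\}$ and $A_2=\pr(s)$, so that the loss is $I(A_1;A_2\mid C)$. A \emph{trek} is a pair of directed paths in $G$, possibly of length zero, with a common start, whose $i$th path ends in $A_i$. Choose $S_1,S_2$ with $\mu=d(S_1)+d(S_2)$ minimal such that in every trek the $i$th path meets $S_i$ for some $i$. This is a minimum vertex cut in the graph formed from $G^*$ and a disjoint copy of $G$ by adding an edge from each node of $G^*$ to its twin. We show that $\lambda=\mu-d(C)$.

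Let $U_i$ be the set of nodes with a path to $A_i$ that avoids $S_i$. Then $U_1\cap U_2=\emptyset$, and $F_i=U_i\cup S_i$ contains $A_i$ and the parents of $U_i$. The loss is at most
\[
I(F_1;F_2\mid C)=\big(H(F_1)-H(F_1,F_2)\big)+\big(H(F_2)-H(C)\big).
\]
Expand all four entropies along a topological ordering of $G$, and consider a node $v$. By symmetry assume $v\notin U_2$. Its contribution to the first bracket is zero if $v\in U_1$, at most $d_v\log q$ if $v\in S_1$, and nonpositive otherwise. Its contribution to the second is at most $d_v\log q$ if $v\in S_2\setminus C$, and nonpositive otherwise. Since $v\in C$ implies $v\in S_2$, the total for $v$ is at most $(1_{v\in S_1}+1_{v\in S_2}-1_{v\in C})\,d_v\log q$. Summing gives $\lambda\le\mu-d(C)$.

Conversely, an integral maximum flow gives $\mu$ treks such that each $v$ lies on at most $d_v$ first paths and at most $d_v$ second paths. Give each trek an independent uniform symbol of $\F_q$. Let every node be a linear function of its parents and of the symbols of the treks starting there. Forwarding along the $i$th paths gives coefficients for which $A_i$ determines all $\mu$ symbols. For each $i$ this is witnessed by a minor that is a nonzero polynomial in the coefficients, of degree bounded independently of $q$. For a large prime $q$ some choice therefore works for both $i$. Its loss is $\mu\log q-H(C)\ge(\mu-d(C))\log q$.
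\end{proof}

\subsection{The loss in terms of the word problem}

\begin{theorem}\label{thm:two}
It is undecidable whether $\lambda(G,G')=12$, even for pairs such that
\begin{itemize}
\item[(i)] $G$ has a single leaf, treewidth at most $9$ and dimensions at most $9$,
\item[(ii)] $G'$ is a complete recognition network with two edges removed,
\item[(iii)] the heads of these edges have dimensions $9$ and $3$, so that $\lambda(G,G')\le12$.
\end{itemize}
\end{theorem}

The proof passes through an intermediate object. An \emph{exchange sequence} $W$ consists of
\begin{itemize}
\item a set of symbols $V=\{v_1,\dots,v_n\}$ and four subsets $L_1,\dots,L_4\subset V$,
\item triples $T_3=\{v_1,v_2,v_3\}$ and $T_j=(T_{j-1}\setminus\{o_j\})\cup\{v_j\}$ with $o_j\in T_{j-1}$, for $3<j\le n$,
\item \emph{input sets} $J_j$ of size two or three with $o_j\in J_j\subset T_{j-1}$, for $3<j\le n$.
\end{itemize}
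Its \emph{lines} are $L_1,\dots,L_4$ and the sets $J_j\cup\{v_j\}$ with $|J_j|=2$. A \emph{realisation} of $W$ is an almost entropic $h$ on $V$ such that
\[
h(v)\le1,\qquad h(T_j)=h(V)=3,\qquad h(L)\le2
\]
for all symbols $v$, triples $T_j$ and lines $L$. We call $W$ \emph{nearly linear} if for every $\varepsilon>0$ there is a $b\ge1$ such that, over every sufficiently large finite field $\F$, there are linear maps $f_v\colon\F^{3b}\to\F^b$ with
\begin{equation}\label{eq:linear}
\rk f_{T_j}\ge(3-\varepsilon)b,\qquad \rk f_L\le(2+\varepsilon)b
\end{equation}
for all triples and lines. Here $f_A=(f_v)_{v\in A}$.

Theorem~\ref{thm:two} rests on two propositions, which we prove in turn.

\begin{proposition}\label{prop:word}
From a word $w$ in the generators of $\Gamma$ one can compute an exchange sequence that is nearly linear if $w\ne1$ and has no realisation if $w=1$.
\end{proposition}

\begin{proposition}\label{prop:network}
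From an exchange sequence $W$ one can compute a pair $G,G'$ satisfying (i)--(iii) with the following properties. If $W$ is nearly linear, then $\lambda(G,G')=12$. If $\lambda(G,G')=12$, then $W$ has a realisation.
\end{proposition}

For Proposition~\ref{prop:word} we need two lemmas. The first reduces the number of generators to two by a commutator device that goes back to \citet{nn}. Words are not assumed to be reduced.

\begin{lemma}\label{lem:twogen}
From $w$ one can compute words $\omega_1,\dots,\omega_k,\omega_*$ in $a^{\pm1},c^{\pm1}$, with $\omega_1$ starting with $aac$, such that the following hold.
\begin{itemize}
\item[(a)] If $w=1$, then $\omega_*$ lies in the normal closure of $\omega_1,\dots,\omega_k$ in the free group.
\item[(b)] If $w\ne1$, then for every $\varepsilon>0$ there is a $b$ such that over every sufficiently large finite field there are $b\times b$ matrices $A,C$ with $A$, $C$, $C-I$ and $C-A$ invertible, and
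\[
\rk(\omega_i(A,C)-I)\le\varepsilon b\quad(1\le i\le k),\qquad \rk(\omega_*(A,C)-I)\ge(1-\varepsilon)b.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $M=2^{2\nu+2}$ and $a_i=c^{-2^i}ac^{2^i}$ for $0\le i\le2\nu$. Let $\varphi$ substitute the commutator $[a_{2i-1},a_{2i}]$ for $\gamma_i$. Take $\omega_1=aacc^{-1}a^{-1}a^{-1}$, let $\omega_2,\dots,\omega_k$ be the images under $\varphi$ of the relators of $\Gamma$, and put
\[
\omega_*=\prod_{t=0}^{M-1}c^{-t}\,[\varphi(w),a_0]\,c^{t}.
\]
Statement (a) is immediate.

For (b), take permutations $\pi_1,\dots,\pi_\nu$ from Lemma~\ref{lem:group}, and let $\pi_w$ be the value of $w$. After doubling the underlying set they are all even. Every even permutation is a commutator of two permutations \citep{ore}, so $\pi_i=[B_{2i-1},B_{2i}]$ with permutation matrices $B_1,\dots,B_{2\nu}$. Colour the points with three nonzero field elements so that each point moved by $\pi_w$ differs in colour from its image. Let $B_0$ be the diagonal matrix of colours. Then $[\pi_w,B_0]$ is diagonal, with an entry different from $1$ at every moved point.

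Let $A$ be block diagonal with positions indexed by $\mathbb{Z}/M$, with $B_i$ at position $2^i$ and the identity elsewhere. Let $C_0$ be the cyclic block shift for which $C_0^{-s}AC_0^s$ has at position $t$ the block of $A$ at position $t+s$. If $i\ne j$, then $t+2^i$ and $t+2^j$ both lie in $\{2^0,\dots,2^{2\nu}\}$ modulo $M$ only for $t=0$. This is because a sum of two of these powers is less than $M$ and determines its summands. Hence $\varphi(\gamma_i)$ evaluates at $(A,C_0)$ to $\pi_i$ at position $0$ and to the identity elsewhere. It follows that $\omega_*$ evaluates to $[\pi_w,B_0]$ at every position. Both rank bounds thus hold for $(A,C_0)$.

All our words have exponent sum zero in $c$, so their values are the same for $C=\theta C_0$ with $\theta\ne0$. At most $2b$ values of $\theta$ make $C-I$ or $C-A$ singular.
\end{proof}

For the second lemma, let $h$ be almost entropic, with distinguished elements $x_i$ of rank one such that every set of them has rank equal to its size. An \emph{$ij$-connector} is an element $p$ with
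\[
h(p)=1,\qquad h(x_i,p)=h(x_j,p)=h(x_i,x_j,p)=2.
\]
A \emph{face} is a triple of connectors of types $ij$, $il$, $jl$ whose joint rank is $2$.

Two members of a face determine the third up to equivalence. Indeed, if $p,p'$ have types $ij,il$, then $h(p,p',x_i)=3$, so $h(p,p')=2$. All candidates for the third member lie in $\cl(p,p')\cap\cl(x_j,x_l)$. By \eqref{eq:meet} this set has rank at most $2+2-3=1$. We refer to this fact as \emph{uniqueness}.

\begin{lemma}\label{lem:homotopy}
Let $\cC$ be a finite $2$-complex with vertices $1,2,3$ and at least one $2$-cell. Suppose that each $1$-cell joins distinct vertices $i,j$ and carries an $ij$-connector, and that each $2$-cell is a triangle carrying a face. Call two $1$-cells adjacent if they lie in a common $2$-cell, and suppose that the $1$-cells at each vertex are connected under adjacency. Then two $1$-cells from $1$ to $2$ that are homotopic with fixed endpoints carry equivalent connectors.
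\end{lemma}
\begin{proof}
Take the face $(p_{12},p_{13},p_{23})$ of a $2$-cell. By Lemma~\ref{lem:tools}(ii), add a copy $(x_0,r_1,r_2)$ of $(x_3,p_{13},p_{23})$ over $\{x_1,x_2,p_{12}\}$. Then $h(x_0,x_1,x_2,x_3)=4$. A \emph{lift} of an $ij$-connector $p$ is a pair of connectors of types $0i$ and $0j$ that forms a face with $p$. Thus $(r_1,r_2)$ is a lift of $p_{12}$.

\emph{Claim.} Let $(p_{ij},p_{il},p_{jl})$ be a face with $\{i,j,l\}=\{1,2,3\}$, and let $(s_i,s_j)$ lift $p_{ij}$. Then some extension contains an $r$ such that $(s_i,r)$ lifts $p_{il}$ and $(s_j,r)$ lifts $p_{jl}$.

To see this, put $A=\{s_i,p_{il}\}$, $B=\{s_j,p_{jl}\}$ and $Z=\{x_0,x_l\}$. Each has rank $2$, while $h(A,Z)=h(B,Z)=3$ and $h(A,B,Z)=4$. We also have $h(A,B)=3$, because $\cl(s_i,p_{il},p_{jl})$ contains $p_{ij}$ and hence $s_j$, while $h(A,B,x_i)=4$. Lemma~\ref{lem:tools}(iii) gives $r\in\cl(A,B)$ with
\[
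h(A\mid r)=h(B\mid r)=1,\qquad h(A,B\mid r)=2.
\]
So $h(r)=1$ and $r\in\cl(A)\cap\cl(B)$. Applying \eqref{eq:meet} to $A\cup Z$ and $B\cup Z$ gives $h(Z,r)=2$. Finally $h(x_0\mid r)\ge h(x_0\mid A)=1$, and likewise for $x_l$. Hence $r$ is a $0l$-connector, and the claim follows.

By the claim and the connectivity assumption, a $0i$-connector that belongs to a lift of one $1$-cell at $i$ belongs, in some extension, to a lift of every $1$-cell at $i$. Every edge path from vertex $1$ can therefore be lifted step by step, starting from $r_1$. By uniqueness, the end of the lift is determined up to equivalence. The lift of a backtrack returns to its start by uniqueness. The lift of the boundary of a $2$-cell does so by the claim and uniqueness.

A homotopy is a finite sequence of insertions and deletions of such loops, so it needs only finitely many extensions. The lifts of the two given $1$-cells thus start at $r_1$ and have equivalent ends. By uniqueness their connectors are equivalent.
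\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:word}]
We let one point move back and forth between two lines, reading one letter on each round trip.

\subsubsection*{Construction of $W$}
Write out $\omega_1\cdots\omega_k\omega_*$ as a word of length $m$. Call $j$ a \emph{checkpoint} if $j=0$ or if one of $\omega_1,\dots,\omega_k$ ends at position $j$. According as the $j$th letter is $a$, $a^{-1}$, $c$ or $c^{-1}$, let
\[
(g_j,\bar g_j)=(a,e),\ (e,a),\ (c,e)\ \text{or}\ (e,c).
\]
We describe symbols by labels. Every exchange introduces a new symbol, even if its label has occurred before. The sequence starts with
\begin{gather*}
(x,u_0,z),\ (x,y,z),\ (u_0,y,z),\ (u_0,y,e),\ (u_0,z,e),\\
(u_0,z,a),\ (u_0,y,a),\ (u_0,y,c),\ (u_0,z,c).
\end{gather*}
The input set is the whole triple in the first two exchanges, and the last two entries in the other six. From now on the third entry stays $c$. For $j=1,\dots,m$ we
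\begin{itemize}
\item replace $u_{j-1}$ by $\bar u_j$, with inputs $u_{j-1}$ and $g_j$, and then
\item replace $\bar u_j$ by $u_j$, with inputs $\bar u_j$ and $\bar g_j$.
\end{itemize}
Whenever an input $e$ or $a$ is needed, it is first put in the second position by an exchange whose inputs are the last two entries. At the end we replace the second entry by $u_0$, with the whole triple as input set. The last triple is $(u_m,u_0,c)$.

The four subsets consist of all symbols with the following labels:
\begin{align*}
L_1&:\ x,y,u_0,\dots,u_m, & L_2&:\ x,z,\bar u_1,\dots,\bar u_m,\\
L_3&:\ e\text{ and }u_j\text{ for all checkpoints }j, & L_4&:\ a,u_0.
\end{align*}

\subsubsection*{If $w\ne1$, then $W$ is nearly linear}
Take $A,C$ from Lemma~\ref{lem:twogen}(b), and put $M_e=I$, $M_a=A$, $M_c=C$. Let $U_j$ be the value of the first $j$ letters, so that $U_jM_{\bar g_j}=U_{j-1}M_{g_j}$. In coordinates $(\xi,\eta,\zeta)\in(\F^b)^3$ assign maps to the labels by
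\begin{gather*}
f_x=\xi,\qquad f_y=\eta,\qquad f_z=\zeta,\qquad f_g=\eta-M_g\zeta\quad(g=e,a,c),\\
f_{u_j}=\xi-U_j\eta,\qquad f_{\bar u_j}=\xi-U_{j-1}M_{g_j}\zeta.
\end{gather*}
Then $f_{\bar u_j}=f_{u_{j-1}}+U_{j-1}f_{g_j}=f_{u_j}+U_jf_{\bar g_j}$. So every line other than $L_3$ has rank at most $2b$. At a checkpoint $\rk(U_j-I)\le k\varepsilon b$, which gives $\rk f_{L_3}\le(2+k^2\varepsilon)b$.

Since $A$, $C$, $C-I$ and $C-A$ are invertible, all triples but the last have rank $3b$. The last has rank $2b+\rk(U_m-I)\ge(3-(k+1)\varepsilon)b$. As $\varepsilon$ is arbitrary, $W$ is nearly linear.

\subsubsection*{If $w=1$, then $W$ has no realisation}
Suppose that $h$ is a realisation. Every subset of a triple has rank equal to its size, and every new symbol lies in the closure of its inputs. So the set $Y$ of symbols labelled $y,z,e,a$ or $c$ has rank $2$. Each of the unions $Y\cup L_i$ and $L_1\cup L_3$ contains a triple. By \eqref{eq:meet}, the corresponding intersections have rank at most one. Hence symbols with the same label are equivalent, and $u_j$ is equivalent to $u_0$ at every checkpoint. We identify these symbols.

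Take $(x_1,x_2,x_3)=(x,y,z)$. The first nine triples show that $e,a,c$ are $23$-connectors and that $u_0$ is a $12$-connector. Suppose that $u_{j-1}$ is a $12$-connector. We have $h(x,z,\bar u_j)=2$ by $L_2$. We have $h(z,\bar u_j)=2$ because $\bar u_j$ forms a triple with two members of $Y$. The closure of $\{x,\bar u_j,g_j\}$ contains $u_{j-1}$, hence $y$, hence $z$, and so $h(x,\bar u_j)=2$. Thus $\bar u_j$ is a $13$-connector. The same argument with $y$ and $z$ interchanged shows that $u_j$ is a $12$-connector.

Let $\cC$ have the $1$-cells $e,a,c,u_j,\bar u_j$, with $u_j=u_0$ at checkpoints, and the $2$-cells $\{u_{j-1},g_j,\bar u_j\}$ and $\{u_j,\bar g_j,\bar u_j\}$. These carry faces. We check the connectivity assumption of Lemma~\ref{lem:homotopy}, using that the word starts with $aac$.
\begin{itemize}
\item At vertex $1$, consecutive members of $u_0,\bar u_1,u_1,\dots,u_m$ are adjacent.
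\item At vertex $2$, every $u_j$ is adjacent to one of $e,a,c$. Moreover $u_1$ is adjacent to $e$ and $a$, and $u_2$ to $e$ and $c$.
\item At vertex $3$, every $\bar u_j$ is adjacent to $e$. Moreover $\bar u_1$ is adjacent to $a$, and $\bar u_3$ to $c$.
\end{itemize}

Orient each $1$-cell towards its larger vertex. Let $\psi$ map the free group to $\pi_1(\cC,2)$ by $\psi(a)=ae^{-1}$ and $\psi(c)=ce^{-1}$. The $2$-cells give $u_j\simeq u_{j-1}g_j\bar g_j^{-1}$. So $u_0^{-1}u_j$ represents the image under $\psi$ of the first $j$ letters. The checkpoints now give $\psi(\omega_i)=1$ for all $i$, and Lemma~\ref{lem:twogen}(a) gives $\psi(\omega_*)=1$. Therefore $u_m\simeq u_0$, and $h(u_m,u_0)=1$ by Lemma~\ref{lem:homotopy}. This contradicts $h(u_m,u_0,c)=3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
The generative network will run through $W$ in a memory of total dimension $12$. A maximal loss will force every step to be reversible.

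\subsubsection*{Construction of $G$ and $G'$}
There are two roots, $\alpha$ of dimension $9$ and $\sigma$ of dimension $3$. The memory consists of four \emph{short} registers of dimension $1$ and four \emph{long} registers of dimension $2$. At any time the content of a register is a node of that dimension. To \emph{overwrite} a register \emph{using} some others means to give it a new node as content. The parents of this node are the old content and the current contents of those other registers. Certain nodes will be declared \emph{blank}.

The eight initial contents each have parents $\alpha$ and $\sigma$. The long ones are called $\ell_1,\dots,\ell_4$. Three short registers are said to \emph{hold} $v_1,v_2,v_3$. The fourth is the \emph{spare}, and its content is blank. For $j=1,\dots,n$ do the following.
\begin{itemize}
\item[(1)] If $j>3$, overwrite the register holding $o_j$ using those holding $J_j\setminus\{o_j\}$. It now holds $v_j$.
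\item[(2)] For each $i$ with $v_j\in L_i$, overwrite the spare using the register holding $v_j$. Then overwrite the latter using the $i$th long register, and declare its new content blank. The two short registers exchange roles, so the former spare now holds $v_j$.
\end{itemize}
After this, overwrite each long register using the three registers holding $T_n$, and declare the four new contents blank. Add a node $\tau$ of dimension $3$ whose parents are the contents of these three registers. Add a node $\beta$ of dimension $9$ whose parents are $\tau$ and the other five final contents. Then $\beta$ is the only leaf.

Let $R_0,\dots,R_t$ be the successive sets of eight contents. The bags $R_0\cup\{\alpha,\sigma\}$, $R_{j-1}\cup R_j$ and $R_t\cup\{\tau,\beta\}$ show that the treewidth is at most $9$.

Let $\Theta$ be the set of blank nodes. Order the nodes as $\beta,\alpha,\Theta,\tau,\sigma$, followed by the rest. Let $G'$ be the complete DAG for this ordering, minus $\beta\to\alpha$ and $\tau\to\sigma$. Then (i)--(iii) hold, and by Lemma~\ref{lem:loss}
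\begin{equation}\label{eq:twoterms}
\loss(P)=I(\alpha;\beta)+I(\sigma;\tau\mid\alpha,\beta,\Theta).
\end{equation}

\subsubsection*{If $W$ is nearly linear, then $\lambda=12$}
Take maps satisfying \eqref{eq:linear}, and put $q=|\F|^b$. Write $f\approx g$ if $\rk(f-g)=O(\varepsilon)b$, with a constant depending only on $W$. We use two facts from linear algebra. If $\rk(f,g)\le\rk f+O(\varepsilon)b$, then $g\approx Mf$ for some matrix $M$. A square matrix of corank $O(\varepsilon)b$ is $\approx$ an invertible one.

Let $\alpha\in\F^{9b}$ and $\sigma\in\F^{3b}$ be independent and uniform. Each content will be a linear function of $(\alpha,\sigma)$, and its \emph{$\sigma$-part} is the map obtained by setting $\alpha=0$. We maintain three properties: each $R_j$ is a bijective function of $(\alpha,\sigma)$, a node holding $v$ has $\sigma$-part $\approx f_v$, and a blank node has $\sigma$-part $\approx0$.

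Choose $\phi_i\colon\F^{3b}\to\F^{2b}$ whose rows span as much as possible of the row space of $f_{L_i}$. For $v\in L_i$ we then have $f_v\approx M_{v,i}\phi_i$ for some matrix $M_{v,i}$. Initially, the registers holding $T_3$ contain the image of $\sigma$ under an invertible map $\approx f_{T_3}$. The other five registers share out the coordinates of $\alpha$, and $\phi_i(\sigma)$ is added to $\ell_i$.

In step (1), the bounds \eqref{eq:linear} give $f_{v_j}\approx\sum_{u\in J_j}M_uf_u$ for some matrices $M_u$. Since
\[
(3-\varepsilon)b\le\rk f_{T_j}\le2b+\rk M_{o_j}+O(\varepsilon)b,
\]
we may take $M_{o_j}$ invertible. Apply these coefficients to the current contents. In step (2), add the content holding $v_j$ to the spare, and then subtract $M_{v_j,i}\ell_i$ from that content. At the end $\phi_i\approx Mf_{T_n}$ for some $M$, and we subtract from $\ell_i$ the corresponding combination of the contents holding $T_n$. All these operations are invertible and preserve the three properties.

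Let $\tau$ list its three parents. The parents of $\beta$ then determine $R_t$, so we can put $\beta=\alpha$. The first term of \eqref{eq:twoterms} is $9\log q$. As $\tau$ and $\Theta$ determine $R_t$, the second term is $H(\sigma\mid\alpha,\Theta)\ge(3-O(\varepsilon))\log q$. Letting $\varepsilon\to0$ gives $\lambda=12$.

\subsubsection*{If $\lambda=12$, then $W$ has a realisation}
Take $h$ from Lemma~\ref{lem:limit}. Then $h(\alpha;\beta)=9$ and $h(\sigma;\tau\mid\alpha,\beta,\Theta)=3$.

Fix $j$. Let $F_j$ be the set of nodes created after $R_j$, and $\Theta_j$ the set of blank nodes that have already been overwritten at that time. The set $R_j$ d-separates $F_j$ from the earlier nodes. Hence $h(\alpha;R_j)=9$ and $h(R_j\mid\alpha)\le3$. The nodes $\tau,\beta$ and those of $\Theta\setminus\Theta_j$ lie in $R_j\cup F_j$, so the chain rule gives
\[
3\le h(\sigma;R_j,F_j\mid\alpha,\Theta_j)=h(\sigma;R_j\mid\alpha,\Theta_j)\le h(R_j\mid\alpha,\Theta_j)\le h(R_j\mid\alpha)\le3.
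\]
Equality holds throughout. Therefore $h(R_j)=12$ and $R_j\subset\cl(\alpha,\sigma,\Theta_j)$. Since $\Theta_j\subset R_0\cup\dots\cup R_{j-1}$, induction shows that all contents lie in $\cl(\alpha,\sigma)$. This has three consequences.
\begin{itemize}
\item[(a)] Every content lies in the closure of its parents. This follows from the local Markov property.
\item[(b)] If $s'$ overwrites $s$ using contents $U$, then $s\in\cl(s',U)$. Indeed, $h(R_j)=12$ for all $j$ gives $h(s',U)=d_s+d(U)=h(s,U)$, and $s'\in\cl(s,U)$.
\item[(c)] Blank nodes lie in $\cl(\alpha)$. Indeed, $h(\Theta\mid\alpha)=h(\sigma\mid\alpha)-h(\sigma\mid\alpha,\Theta)\le3-3$.
\end{itemize}

Now pass to $h'=h(\cdot\mid\alpha)$, which is almost entropic by Lemma~\ref{lem:tools}(i) and vanishes on $\Theta$. Applied to the first half of step (2), (a) and (b) show that all nodes holding the same symbol are equivalent under $h'$. We may thus regard $h'$ as a function on the subsets of $V$, with $h'(v)\le1$.

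Applied to the second half of step (2), (b) gives $h'(L_i\mid\ell_i)=0$, so $h'(L_i)\le2$. Applied to step (1), (a) gives $h'(v_j\mid J_j)=0$. So the remaining lines have rank at most $2$, and
\[
3\ge h'(V)=h'(T_3)\ge\dots\ge h'(T_n)=h'(R_t)=3.
\]
Thus $h'$ is a realisation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The two propositions turn a word $w$ into a pair $G,G'$ with $\lambda(G,G')=12$ if and only if $w\ne1$ in $\Gamma$. The latter is undecidable by Lemma~\ref{lem:group}.
\end{proof}

\begin{corollary}
There is no computable function $\delta\colon\mathbb{N}\to\mathbb{Q}_{>0}$ such that every pair as in Theorem~\ref{thm:two} has $\lambda=12$ or $\lambda\le12-\delta(|N|)$.
\end{corollary}
\begin{proof}
Otherwise we could certify $w\ne1$ by searching for $q$ and a distribution with rational kernels whose loss exceeds $(12-\delta(|N|))\log q$. Since $w=1$ can be certified from the relators, the word problem would be decidable.
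\end{proof}

\begin{remark}\label{rem:equal}
Replace each node $s$ by $d_s$ pairwise joined nodes of dimension one, ordered oppositely in $G$ and $G'$. Replace each edge by all edges between the corresponding groups. This does not change the loss. So the problem remains undecidable when all state spaces are equal, the treewidth is bounded and $9^2+3^2=90$ edges are missing.
\end{remark}

\subsection{Restricting to the reversed graph}

By Theorem 4 of \citet{oah}, the inclusion $\cP_q^{G^*}\supset\cP_q^G$ holds exactly when all parent sets and all child sets of $G$ are complete. This local criterion has no exact quantitative version either.

\begin{theorem}\label{thm:mirror}
It is undecidable whether $\lambda(G,G^*)=|N|-4$, even if all dimensions are one, $G$ has a single leaf, and every directed path in $G$ has at most five edges.
\end{theorem}
\begin{proof}
Given an exchange sequence $W$, create the following nodes in the order listed.
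\begin{itemize}
\item Nodes $t_1,t_2,t_3$ with $\ch_G(t_1)=\emptyset$, $\ch_G(t_2)=\{t_1\}$ and $\ch_G(t_3)=\{t_1,t_2\}$.
\item For each $v\in V$, nodes $v,v',v''$ with $\ch_G(v)=\{t_1\}$, $\ch_G(v')=\{v\}$ and $\ch_G(v'')=\{v,v'\}$.
\item For each triple $T=\{u,v,s\}$ of $W$, \emph{copies} $v_T$ of $v$ and $u_T$ of $u$, with $\ch_G(v_T)=\{s\}$ and $\ch_G(u_T)=\{v_T,s\}$. Let $[v]$ consist of $v$ and all its copies.
\item A node with child set $L$, for each line $L$ of $W$ and for each set $L=[v]\cup\{v'\}$ or $L=[v]\cup\{v''\}$.
\item Four roots $\rho_0,\dots,\rho_3$, each having all non-root nodes as children.
\end{itemize}
This graph has the required shape, and the order of creation is a topological ordering of $G^*$. In Lemma~\ref{lem:loss} there is no term for $t_1$, and the terms for $t_2,t_3,\rho_0$ vanish. Call the other $|N|-4$ nodes \emph{ordinary}. The term of an ordinary node $s$ is $H(s\mid\ch_G(s))-H(s\mid\pr(s))\le\log q$.

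Suppose that $\lambda=|N|-4$, and take $h$ from Lemma~\ref{lem:limit}. Every ordinary $s$ has $h(s\mid\ch_G(s))=1$ and $h(s\mid\pr(s))=0$. All non-root nodes thus lie in $\cl(t_1,t_2,t_3)$, which has rank at most $3$. Each set $L$ above therefore has rank at most $2$. Since $h(v,v',v'')=3$, inequality \eqref{eq:meet} gives $h([v])\le1$. So copies are equivalent to their originals, and $h(T)=h(u_T,v_T,s)=3$ for every triple. Hence $h$ restricts to a realisation of $W$.

Now suppose that $W$ is nearly linear. Take maps satisfying \eqref{eq:linear}, and put $q=|\F|^b$. Let the roots be independent and uniform on $\F^b$, and put
\[
\sigma=(\rho_1-\rho_0,\ \rho_2-\rho_0,\ \rho_3-\rho_0).
\]
Then $\sigma$ is uniform and independent of each single root. Give every node of $[v]$ the value $f_v(\sigma)$. Give the remaining non-root nodes, one at a time, linear functions of $\sigma$ in general position. That is, for every set $S$ of maps already chosen, the new map raises the rank by $\min(b,3b-\rk S)$. This asks for finitely many nonzero polynomials of bounded degree not to vanish, which is possible when $\F$ is large.

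The resulting distribution factorises over $G$. The nodes $t_1,t_2,t_3$ determine $\sigma$, so each ordinary node is a function of its predecessors. Its entropy given its children is at least $(1-\varepsilon)\log q$. For the roots this follows from their independence of $\sigma$, and for the other nodes from \eqref{eq:linear} and general position. Letting $\varepsilon\to0$ gives $\lambda=|N|-4$.

The theorem now follows from Proposition~\ref{prop:word} and Lemma~\ref{lem:group}.
\end{proof}

\section*{Conclusion}

The graphical criteria for exact inversion extend to a formula for the worst-case loss when one edge is missing from a complete recognition network. With two missing edges, no effective criterion, local or global, determines this loss exactly. The same is true for the reversed graph.

\subsection*{Further study directions}

Our results concern the exact value of $\lambda$, with $q$ unbounded. They do not rule out an algorithm that approximates it. For two missing edges, applying Proposition~\ref{prop:one} to each term of Lemma~\ref{lem:loss} determines $\lambda$ within a factor of two, and we do not know the best factor an algorithm can guarantee. We also do not know how far the number $90$ in Remark~\ref{rem:equal} can be lowered when all state spaces are equal.

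\end{document}
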